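# Deep Convolutional Neural Networks and Additive Ridge Functions: The Exact Cost of Many Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep convolutional neural network with $n$ free parameters is known to approximate a sum of $m$ Lipschitz-$\alpha$ ridge functions on the sphere $\mathbb S^{d-1}$ with uniform error $O((m/n)^\alpha)$. We determine how far the dependence on $m$ can be improved. We find the exact order of the uniform entropy numbers of these sums, logarithms included, for all $m$, $n$ and $0<\alpha\le1$, and we attain this order by networks with $O(n)$ parameters. The known rate is sharp precisely when $m=O(\log n)$. Beyond that point, further ridge functions cost nothing if $\alpha<1/2$, a logarithmic factor if $\alpha=1/2$, and essentially a factor $m^{\alpha-1/2}$ if $\alpha>1/2$, until the cost saturates at $m=n^{(d-2)/(d-1)}$. The lower bound comes from additive ridge functions that peak at many randomly placed points.

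## 1 Introduction

**Deep learning** is expected to be most efficient when the target function has structure. One of the simplest structures is that of an **additive ridge function**
$$f(x)=\sum_{j=1}^m g_j(\langle y_j,x\rangle),\qquad x\in\mathbb S^{d-1}, \tag{1.1}$$
with directions $y_j\in\mathbb S^{d-1}$ and profiles $g_j:[-1,1]\to\mathbb R$. This is the model of projection pursuit [9]. Approximating the summands one at a time costs $m$ times as much as approximating a univariate function. We ask when this factor is necessary.

Let $\sigma(t)=\max\{t,0\}$. A shallow network of width $n$ is a function
$$\sum_{i=1}^n c_i\,\sigma(\langle w_i,x\rangle-b_i). \tag{1.2}$$
A **deep convolutional neural network** (CNN) in the sense of Zhou [24, 25] has filters $w^{(1)},\dots,w^{(J)}$ supported in $\{0,\dots,S\}$ and widths $d_j=d+jS$. Its layers are $h^{(0)}(x)=x$ and
$$\big(h^{(j)}(x)\big)_i=\sigma\Big(\sum_{k=1}^{d_{j-1}}w^{(j)}_{i-k}\big(h^{(j-1)}(x)\big)_k-b^{(j)}_i\Big),\qquad 1\le i\le d_j. \tag{1.3}$$
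The biases satisfy $b^{(j)}_{S+1}=\dots=b^{(j)}_{d_j-S}$, so each layer has at most $3S+2$ free parameters. **Downsampling** the last layer produces the features
$$u_j(x)=\big(h^{(J)}(x)\big)_{jd},\qquad 1\le j\le q_J:=\lfloor (d+JS)/d\rfloor .$$

Fang, Feng, Huang and Zhou [8, Theorem 2] took $J=\lceil (md-1)/(S-1)\rceil$ and attached $2N+3$ neurons with equally spaced biases to each feature. With $O(mN)$ parameters they approximated (1.1) uniformly to within $N^{-\alpha}\sum_j|g_j|_\alpha$, where $|g|_\alpha$ is the Lipschitz-$\alpha$ constant of $g$. The class that belongs to this estimate is
$$\mathcal R_m=\Big\{f\text{ of the form (1.1)}:\ g_j(0)=0,\ \ \sum_{j=1}^m|g_j|_\alpha\le1\Big\},\qquad \mathcal R_\infty=\bigcup_{m\in\mathbb N}\mathcal R_m .$$
On $\mathcal R_m$ their rate with $n$ parameters is $(m/n)^\alpha$.

In this paper we find the rate that should replace it. The only change to the architecture is that different features may receive different sets of neurons.

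**Definition 1.** A **wiring** is a finite set $W\subset\{1,\dots,q_J\}\times\mathbb R$, and $|W|$ is its width. For a family $\mathcal W$ of wirings, the hypothesis space $\mathfrak H_J(\mathcal W)$ consists of the functions
$$\sum_{(j,t)\in W}c_{j,t}\,\sigma\big(u_j(x)-\beta_j-t\big),\qquad W\in\mathcal W, \tag{1.4}$$
with arbitrary real coefficients $c_{j,t}$ and shifts $\beta_j$, and with features from any CNN (1.3) of depth $J$. The space $\mathfrak H_J^{\rm lin}(\mathcal W)$ is defined in the same way with arbitrary linear functions $u_1,\dots,u_{q_J}$.

Throughout, $d\ge3$, $D=d-1$, $2\le S\le d$, $0<\alpha\le1$ and $m\in\mathbb N\cup\{\infty\}$. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and $\alpha$. Logarithms are natural.

## 2 Main Results on Rates of Approximation

For real $n\ge3$ put $\bar m=\min\{m,\,n^{1-1/D}\}$ and
$$\rho(m,n)=\begin{cases}
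\big(\frac mn\big)^{\alpha}, & m\le\log n,\\[1mm]
\big(\frac{\log n}{n}\big)^{\alpha}, & m>\log n,\ \alpha<\frac12,\\[1mm]
\big(\frac{\log n}{n}\big)^{1/2}\big(1+\log\frac{\bar m}{\log n}\big), & m>\log n,\ \alpha=\frac12,\\[1mm]
n^{-\alpha}\,\bar m^{\alpha-1/2}\big(1+\log\frac{n^{1-1/D}}{\bar m}\big)^{1/2}, & m>\log n,\ \alpha>\frac12 .
\end{cases}$$
The formulas agree up to constants when $m\asymp\log n$. By inspection,
$$\rho(m,n)\ge 1/n,\qquad \rho(m,n')\asymp\rho(m,n)\quad\text{for } n\le n'\le2n. \tag{2.1}$$

The first result says that deep CNNs achieve this rate. All three theorems are proved in Section 5.

**Theorem 1.** *Let $n\ge3$. For each $f\in\mathcal R_m$ there is a network $\hat f$ of the form (1.4) whose depth, width and number of free parameters are at most $Cn$, and which satisfies*
$$\|f-\hat f\|_\infty\le C\rho(m,n).$$
*If $m\le n^{1-1/D}$, one can take $J=\lceil (md-1)/(S-1)\rceil$ and $\hat f\in\mathfrak H_J(\mathcal W)\cap\mathfrak H^{\rm lin}_J(\mathcal W)$. Here $\mathcal W$ does not depend on $f$ and consists of at most $2^{Cn}$ wirings of width at most $Cn$.*

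**Remark 1.** For Lipschitz profiles the rate $m/n$ improves to $\sqrt{m\log n}/n$. However large $m$ is, an accuracy $\epsilon\le1/2$ is reached with a number of parameters of order
$$\epsilon^{-1/\alpha}\log\tfrac1\epsilon\quad(\alpha<\tfrac12),\qquad \epsilon^{-2}\log^3\tfrac1\epsilon\quad(\alpha=\tfrac12),\qquad \epsilon^{-\frac{2(d-1)}{d-2+2\alpha}}\quad(\alpha>\tfrac12). \tag{2.2}$$
So for $\alpha<1/2$, arbitrarily many ridge functions cost no more than $\log(1/\epsilon)$ of them.

The second result shows that $\rho$ is intrinsic to the class. Let $e_n(\mathcal R)$ be the infimum of the radii $\epsilon$ for which $2^n$ balls of radius $\epsilon$ in $C(\mathbb S^{d-1})$ cover $\mathcal R$.

**Theorem 2.** *For all $m\in\mathbb N\cup\{\infty\}$ and all integers $n\ge3$,*
$$c\,\rho(m,n)\le e_n(\mathcal R_m)\le C\rho(m,n).$$

**Remark 2.** No method that stores $n$ bits can improve on $\rho(m,n)$, whatever its architecture. In particular, (2.2) is the exact order of the number of bits needed for $\mathcal R_\infty$.

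The third result is a lower bound for networks whose weights are unrestricted real numbers. Write $\operatorname{dist}(\mathcal R,\mathfrak H)=\sup_{f\in\mathcal R}\inf_{h\in\mathfrak H}\|f-h\|_\infty$.

**Theorem 3.** *Let $n\ge3$ and $J\ge1$, and let $\mathcal W$ consist of at most $2^n$ wirings of width at most $n$. Then*
$$\operatorname{dist}\big(\mathcal R_m,\mathfrak H^{\rm lin}_J(\mathcal W)\big)\ge c\,\rho\big(m,\,n+J\log(n+J)\big),$$
$$\operatorname{dist}\big(\mathcal R_m,\mathfrak H_J(\mathcal W)\big)\ge c\,\rho\big(m,\,n+J^2\log(n+J)\big).$$

**Remark 3.** Take $J=\lceil (md-1)/(S-1)\rceil$. Theorems 1 and 3 then match up to constants for linear features when $m\le n^{1-1/D}$, and for arbitrary convolutional layers when $m\le\sqrt{n/\log n}$. The network of [8, Theorem 2] has a single wiring of width $n\asymp mN$. Its rate $(m/n)^\alpha$ is therefore optimal when $m=O(\log n)$. It is not optimal otherwise, since $\rho(m,n)=o((m/n)^\alpha)$ as $m/\log n\to\infty$.

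Taking $J=dn$ and the wiring $\{(j,0):j\le n\}$ gives the lower bound $c\,\rho(m,n\log n)$ for all shallow networks (1.2).

## 3 Spherical Analysis for Additive Ridge Functions

This section sets out the tools. The lemmas are proved in Section 5.

### 3.1 Spherical harmonics and averages of ridge functions

We use the following standard facts [7]. Let $\mu$ be the normalized surface measure. The spherical harmonics of degree $k$ form a space of dimension $N_k\asymp (k+1)^{d-2}$. Its reproducing kernel $Z_k$ satisfies $Z_k(y,y)=N_k$, and $\operatorname{Proj}_k$ denotes the orthogonal projection onto it.

The distribution $\pi$ of $\langle y,x\rangle$ under $\mu$ has density proportional to $(1-t^2)^{(d-3)/2}$. Each continuous profile has an $L_2$ expansion
$$g(\langle y,\cdot\rangle)=\sum_{k\ge0}\hat g(k)N_k^{-1/2}Z_k(\cdot,y),\qquad \sum_k\hat g(k)^2=\int g^2\,d\pi. \tag{3.1}$$
On smooth profiles the Laplace–Beltrami operator acts as $\mathcal Lg=(1-t^2)g''-(d-1)tg'$, and $\widehat{\mathcal Lg}(k)=-k(k+d-2)\hat g(k)$.

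Fix a nonzero $\phi\in C_c^\infty(0,1)$. For integers $s\ge1$ and $0\le b<s$ let
$$\phi_{s,b}(t)=\phi(2st-b),\qquad \psi_{s,b}=s^{-2d}\mathcal L^d\phi_{s,b}.$$
For fixed $s$, the $\psi_{s,b}$ are supported in disjoint intervals of length $1/(2s)$ in $(0,\frac12)$. Moreover $\psi_{s,b}(t)=4^d(1-t^2)^d\phi^{(2d)}(2st-b)+O(1/s)$. After multiplying $\phi$ by a small constant, there is therefore a constant $\lambda_0$ such that
$$|\psi_{s,b}|\le1,\qquad|\psi_{s,b}'|\le s,\qquad \frac cs\le\int\psi_{s,b}^2\,d\pi\le\frac1s\qquad(s\ge\lambda_0). \tag{3.2}$$

Oscillating ridge functions nearly cancel when they are averaged over all directions.

**Lemma 1.** *For any measurable functions $\theta_b:\mathbb S^{d-1}\to[-3,3]$,*
$$\Big\|\int\sum_b\theta_b(y)\,\psi_{s,b}(\langle y,\cdot\rangle)\,d\mu(y)\Big\|_{L_2(\mu)}\le Cs^{-(d-2)/2}.$$

### 3.2 Multilevel expansion and discretization

For $l\ge0$ and $1\le i\le2^l$ let $t_{l,i}=-1+(2i-1)2^{-l}$ and $\Lambda_{l,i}(t)=\sigma(1-2^l|t-t_{l,i}|)$. In the Faber–Schauder expansion of $g$, the coefficient of $\Lambda_{l,i}$ is
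$$g(t_{l,i})-\tfrac12g(t_{l,i}-2^{-l})-\tfrac12g(t_{l,i}+2^{-l}).$$
Its modulus is at most $2^{-l\alpha}|g|_\alpha$.

For $f\in\mathcal R_m$ choose $a_j\ge|g_j|_\alpha$ with $\sum_ja_j=1$. Then
$$f=f_{\rm aff}+\sum_{l\ge0}2^{-l\alpha}F_l,\qquad F_l=\sum_ja_j\sum_i\theta_{j,l,i}\,\Lambda_{l,i}(\langle y_j,\cdot\rangle),\qquad|\theta_{j,l,i}|\le1. \tag{3.3}$$
Here $f_{\rm aff}=\langle v,\cdot\rangle+b$, where $|v|,|b|\le1$ and $v$ lies in the span of the $y_j$.

We call $\Lambda_{l,i}(\langle y_j,\cdot\rangle)$ a **hat**. Let $\mathcal F_l$ be the set of all functions of the form $F_l$ with at most $m$ directions. Its members are bounded by $1$.

**Definition 2.** A random continuous function $X$ on the sphere is **$\lambda$-regular** if for all $x,x'$ and all $t>0$,
$$\mathbb P(|X(x)|>t)\le2e^{-t^2/2},\qquad\mathbb P\big(|X(x)-X(x')|>t\lambda|x-x'|\big)\le2e^{-t^2/2}.$$

Let $\omega(u)=u$ for $0<u\le1$ and $\omega(u)=\sqrt{1+\log u}$ for $u\ge1$. This function is increasing, and $\omega(au)\le a\,\omega(u)$ for $a\ge1$. One small set approximates all $\lambda$-regular functions.

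**Lemma 2.** *For real $\lambda,n\ge1$ there is a set $\mathcal C(\lambda,n)$ of at most $e^{Cn}$ continuous functions with the following property. Every $\lambda$-regular $X$ lies within uniform distance $C\omega(\lambda n^{-1/D})$ of $\mathcal C(\lambda,n)$ with probability at least $0.9$.*

We discretize a level in two ways. The first samples whole directions. Given $F\in\mathcal F_l$, draw $j$ with probability $a_j$, and then draw signs $\xi_i=\pm1$ with means $\theta_{j,l,i}$. This produces the random ridge function $\sum_i\xi_i\Lambda_{l,i}(\langle y_j,\cdot\rangle)$. Let $F^{(k)}$ be the average of $k$ independent copies. It uses at most $q=\min\{k,m\}$ directions and at most $q2^l$ hats.

**Lemma 3.** *The function $\sqrt k\,(F-F^{(k)})$ is $2^l$-regular. If $n\ge3$ and $2^l\le n^2$, then the set of all possible values of $F^{(k)}$, for all $F\in\mathcal F_l$, has a $1/n$-cover with at most $e^{C\Gamma(l,k)}$ elements, where*
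$$\Gamma(l,k)=q2^l\log(ek/q)+q\log n\ \le\ k2^l+k\log n. \tag{3.4}$$

The second way selects individual hats.

**Lemma 4.** *For $F\in\mathcal F_l$ and real $n\ge1$, some linear combination of at most $n$ of the hats of $F$ lies within uniform distance $CE_l(n)$ of $F$, where*
$$E_l(n)=(2^l/n)^{1/2}\,\omega(2^ln^{-1/D}).$$

### 3.3 Additive ridge functions with many peaks

For the lower bound we place $M$ random points on the sphere and let each profile record their projections at resolution $1/\lambda$. The sum of the ridge functions is large at a fixed fraction of the points, yet it is large only on a set of measure $O(e^{-cp})$. Any uniform approximation therefore carries about $p$ bits per point. When $\alpha=1/2$, each of $L$ dyadic resolutions adds the same height to the peaks.

**Lemma 5.** *There are constants $c_1\in(0,1]$ and $p_0\ge1$ with the following property. Let $m,M,L,\lambda\in\mathbb N$, with $L=1$ unless $\alpha=\frac12$, and let $p\ge p_0$. Suppose that*
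$$\lambda\ge\lambda_0,\qquad2^{L-1}\lambda\le M,\qquad Mp\le m\lambda,\qquad Me^p\le\lambda^D. \tag{3.5}$$
*Then every cover of $\mathcal R_m$ by balls of radius $c_1L\lambda^{1/2-\alpha}M^{-1/2}$ has at least $e^{c_1Mp}$ members.*

## 4 Comparison with Related Work

The closest network result is [8, Theorem 2], which extends the case $m=1$ treated in [24]. Mayer, Ullrich and Vybíral [17] showed that a **single ridge function** has essentially the entropy of its profile. Both arguments, applied to one summand at a time, give the rate $(m/n)^\alpha$. We know of no earlier determination of the dependence on $m$ in the uniform norm.

The threshold $\alpha=1/2$ is familiar from the entropy of **convex hulls**. Suppose a subset of a Hilbert space has entropy numbers $O(n^{-\alpha})$. Those of its absolutely convex hull are then $O(n^{-\alpha})$ for $\alpha<1/2$, $O(n^{-1/2}\log n)$ for $\alpha=1/2$, and $O(n^{-1/2}(\log n)^{1/2-\alpha})$ for $\alpha>1/2$. See Carl, Kyrezi and Pajor [4], Gao [10], and the account in [3]. These results and their extensions need a space of nontrivial type, so they do not apply to $C(\mathbb S^{d-1})$. Theorem 2 shows that the first two bounds are false for $\mathcal R_\infty$ in the uniform norm, by the factor $(\log n)^\alpha$. It also shows that the third can be improved by a power of $n$.

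For **variation spaces** of a fixed activation, Siegel and Xu [20] found sharp $L_2$ entropy bounds. Uniform rates were obtained by Ma, Siegel and Xu [14] and by Siegel [19]. A Lipschitz profile has bounded variation, so for $\alpha=1$ the result of [14] gives the rate $n^{-1/2-1/(2d)}$ with threshold neurons on the ball. On the sphere, Theorem 1 gives $n^{-1/2-1/(2(d-1))}$ for every $m$, and a better rate for smaller $m$. For $\alpha<1$ the profiles need not have bounded variation.

Several of our tools are borrowed.

- Lemma 3 is Maurey's empirical method [18]. Using a different sample size at each level is the principle of multilevel Monte Carlo [12], and it is also common in work on convex hulls.
- Lemma 4 uses the partial colouring method of Beck [2] and Spencer [21]. Its iteration on the lighter half of the weights follows Matoušek [16] and Siegel [19].
- The example in Lemma 5 is a geometric version of the count sketch [6]. Its final counting step is modelled on the lower bound for approximate membership testers in [5].
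- Theorem 3 uses Warren's sign-pattern bound [22], which was applied to ridge functions in [15] and layer by layer to networks in [1].

## 5 Proof of the Main Results

We first prove the five lemmas. Lemmas 2–4 are then combined into general error bounds, from which the theorems follow.

### 5.1 Proving the lemmas on discretization

**Proof of Lemma 2.** Put $u=\lambda n^{-1/D}$, $U=\max\{u,1\}$ and $h=\min\{1/\lambda,n^{-1/D}\}$. Then $h^{-D}=nU^D$ and $\lambda h=\min\{u,1\}$.

For $j\ge0$ let $A_j$ be a maximal $2^{-j}h$-separated subset of the sphere, so that $|A_j|\lesssim n(2^jU)^D$. For $j\ge1$, assign to each $x\in A_j$ a parent $x^-\in A_{j-1}$ with $|x-x^-|\le2^{1-j}h$. Let
$$\gamma_j=2d(1+j+\log U),\qquad \tau_j=\sqrt{2\gamma_j}.$$
Since $\gamma e^{-\gamma}\le e^{-\gamma/2}$, we have
$$\sum_j|A_j|\gamma_je^{-\gamma_j}\lesssim n. \tag{5.1}$$

We attach an integer code $z=(z_j(x))_{j\ge0,\,x\in A_j}$ to each continuous function $X$. Write $[\cdot]$ for rounding towards zero. For $j\ge1$ set
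$$z_j(x)=\Big[\frac{X(x)-X(x^-)}{2^{1-j}\lambda h\,\tau_j}\Big].$$
If $u\ge1$, set $z_0(x)=[X(x)/\tau_0]$. When $X$ is $\lambda$-regular, all these entries satisfy
$$\mathbb E|z_j(x)|\le2\sum_{v\ge1}e^{-v^2\gamma_j}\le4e^{-\gamma_j}.$$

If $u<1$, we define $z_0$ differently. The sphere is connected, so the graph joining points of $A_0$ at distance at most $2h$ is connected. Fix a spanning tree with root $x_0$ and parent map $x\mapsto x^-$. Set
$$z_0(x_0)=\lfloor X(x_0)/u\rfloor,\qquad z_0(x)=\lfloor X(x)/u\rfloor-\lfloor X(x^-)/u\rfloor\quad(x\ne x_0).$$
Here $\lambda h=u$, so regularity gives $\mathbb E|z_0(x)|\lesssim1$ for $x\ne x_0$, and $\mathbb E|z_0(x_0)|\lesssim1/u\le n$. Also $|A_0|\lesssim n$ and $\gamma_0=2d$ in this case.

In both cases the length $\ell(z)=\sum_j\gamma_j\sum_{x\in A_j}|z_j(x)|$ has expectation $O(n)$. By Markov's inequality, $\ell(z)\le C'n$ with probability at least $0.9$. The number of integer arrays with $\ell(z)\le C'n$ is at most
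$$e^{C'n}\prod_j\Big(\sum_{v\in\mathbb Z}e^{-\gamma_j|v|}\Big)^{|A_j|}\le\exp\Big(C'n+4\sum_j|A_j|e^{-\gamma_j}\Big)\le e^{Cn}.$$
For each such array that is the code of a continuous function, put one such function into $\mathcal C(\lambda,n)$.

Two functions with the same code differ on $A_0$ by at most $2\tau_0$ if $u\ge1$, and by at most $u$ if $u<1$. Passing from $A_{j-1}$ to $A_j$ adds at most $2^{2-j}\lambda h\tau_j$. The total is at most $C\min\{u,1\}\sqrt{1+\log U}=C\omega(u)$. Since $\bigcup_jA_j$ is dense, this bounds their uniform distance. ∎

**Proof of Lemma 3.** Each sampled ridge function has mean $F$, is bounded by $1$, and has Lipschitz constant at most $2^l$. Regularity follows from Hoeffding's inequality.

After relabelling the directions, a value of $F^{(k)}$ has the form
$$\frac1k\sum_{j=1}^q\sum_iz_{j,i}\Lambda_{l,i}(\langle y_j,\cdot\rangle),\qquad z_{j,i}\in\mathbb Z,\qquad\sum_j|z_{j,i}|\le k .$$
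For each of the $2^l$ indices $i$ there are at most $2^q\binom{k+q}{q}\le(4ek/q)^q$ choices of $(z_{j,i})_j$. Moving every $y_j$ to a fixed $n^{-3}$-net changes each sampled ridge function, and hence their average, by at most $2^ln^{-3}\le1/n$. There are at most $n^{Cq}$ choices of net points. The inequality in (3.4) holds because $q\log(ek/q)\le k$. ∎

**Proof of Lemma 4.** Write $\lambda=2^l$. For $a=(j,i)$ define
$$\varphi_a(x)=\theta_{j,l,i}\Lambda_{l,i}(\langle y_j,x\rangle),\qquad\chi_a(x)=\sigma\big(2-\lambda|\langle y_j,x\rangle-t_{l,i}|\big)^2.$$
Both $\varphi_a$ and $\sqrt{\chi_a}$ are $\lambda$-Lipschitz, and $\chi_a\ge1$ wherever $\varphi_a\ne0$. Hence, for $G=\varphi_a$ and for $G=\chi_a$,
$$G(x)^2\le4\chi_a(x),\qquad|G(x)-G(x')|^2\le2\lambda^2|x-x'|^2\big(\chi_a(x)+\chi_a(x')\big). \tag{5.2}$$

Start with the weights $w_a=a_j$. Then $F=\sum w_a\varphi_a$, $\sum w_a=\lambda$ and $\sum w_a\chi_a\le4$. We change the weights repeatedly while maintaining
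$$w_a\ge0,\qquad\sum_aw_a\le2\lambda,\qquad\sum_aw_a\chi_a\le5. \tag{5.3}$$

*One step.* Suppose (5.3) holds and exactly $t$ weights are positive, where $t$ exceeds a large constant. Let $I$ index the $\lceil t/2\rceil$ smallest positive weights. Each of them is at most $4\lambda/t$. For uniform random signs $(\xi_a)_{a\in I}$ put
$$X_1=\sum_{a\in I}\xi_aw_a\varphi_a,\qquad X_2=\sum_{a\in I}\xi_aw_a\chi_a,\qquad X_3=\sum_{a\in I}\xi_aw_a.$$
By (5.2), (5.3) and Hoeffding's inequality, $X_1$ and $X_2$ become $\lambda$-regular after division by $\sqrt{80\lambda/t}$. Also $\mathbb EX_3^2\le8\lambda^2/t$.

Apply Lemma 2 with $ct$ in place of $n$, where $c$ is so small that the set has at most $e^{t/100}$ elements. Multiply this set by $\sqrt{80\lambda/t}$. With probability at least $0.7$, both $X_1$ and $X_2$ lie within $CE_l(t)$ of it, and $|X_3|\le9\lambda/\sqrt t$. So at least $0.7\cdot2^{|I|}e^{-t/50}$ of these sign vectors share the same pair of approximants.

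A Hamming ball of radius $|I|/4$ contains at most $2^{|I|}e^{-t/16}$ vectors. Hence two of the vectors, $\xi$ and $\xi'$, differ in at least $t/8$ places. Order them so that $\zeta=(\xi-\xi')/2$ has at least $t/16$ entries equal to $-1$, and replace $w_a$ by $w_a(1+\zeta_a)$ for $a\in I$.

At most $15t/16$ weights remain positive. The functions $\sum w_a\varphi_a$ and $\sum w_a\chi_a$ change by at most $CE_l(t)$, and $\sum w_a$ changes by at most $9\lambda/\sqrt t$.

*Iteration.* Repeat the step while $t>n$. The values of $t$ decrease geometrically, and $E_l(t)\le\sqrt{n/t}\,E_l(n)$. The accumulated changes are therefore at most $C'E_l(n)$ and $C'\lambda/\sqrt n$ respectively. If $n$ exceeds a large constant and $C'E_l(n)\le1$, then (5.3) persists and the lemma follows. Otherwise $E_l(n)\gtrsim1$, and the zero function is a good enough approximation. ∎

### 5.2 Proving the lemmas on averages and peaks

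**Proof of Lemma 1.** Let $G_y=\sum_b\theta_b(y)\phi_{s,b}$ and $H_y=s^{-2d}\mathcal L^dG_y$. Both are bounded by a constant. Let $\bar H$ be the function in the lemma. By (3.1),
$$\operatorname{Proj}_k\bar H=N_k^{-1/2}\int\hat H_y(k)Z_k(\cdot,y)\,d\mu(y).$$
The integral is $\operatorname{Proj}_k$ applied to the function $y\mapsto\hat H_y(k)$. Since $\operatorname{Proj}_k$ is a contraction,
$$\|\bar H\|_2^2\le\int\sum_k\frac{\hat H_y(k)^2}{N_k}\,d\mu(y).$$
The term $k=0$ vanishes, and the terms $k>s$ contribute $O(s^{2-d})$. For $1\le k\le s$,
$$\frac{\hat H_y(k)^2}{N_k}\lesssim\Big(\frac ks\Big)^{4d}k^{2-d}\,\hat G_y(k)^2\le s^{2-d}\,\hat G_y(k)^2 .$$
Summing over $k$ and using (3.1) completes the proof. ∎

**Proof of Lemma 5.** Let $s$ run over $\lambda,2\lambda,\dots,2^{L-1}\lambda$, and put
$$\Delta=M^{-1/2}\sum_ss^{1/2-\alpha}=L\lambda^{1/2-\alpha}M^{-1/2}.$$

*The example.* Take uniform points $z_1,\dots,z_M,y_1,\dots,y_m$ on the sphere and uniform signs $\xi_1,\dots,\xi_M$, all independent. Let $\kappa(t)=\max\{-3,\min\{t,3\}\}$. Define
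$$U_{s,b}(y)=\sqrt{\frac sM}\sum_{i=1}^M\xi_i\,\psi_{s,b}(\langle y,z_i\rangle),\qquad g_y=\sum_ss^{-\alpha}\sum_b\kappa\big(U_{s,b}(y)\big)\psi_{s,b},$$
$$f=\frac1m\sum_{j=1}^mg_{y_j}(\langle y_j,\cdot\rangle).$$
By (3.2) and the disjointness of the supports, $g_y(0)=0$, $|g_y|\lesssim\lambda^{-\alpha}$, and
$$|g_y(t)-g_y(t')|\le\sum_ss^{-\alpha}\min\{6,\,3s|t-t'|\}\lesssim|t-t'|^\alpha.$$
The last step uses that $L=1$ or $\alpha=\frac12$. Thus $f\in C_0\mathcal R_m$ for a constant $C_0$.

Let $U'_{s,b}$ and $f'$ be defined in the same way, with the term $i=1$ omitted.

*The peaks.* Consider $Y=\xi_1\big(f(z_1)-f'(z_1)\big)$. For given $j,s,b$, abbreviate $\psi=\psi_{s,b}(\langle y_j,z_1\rangle)$, $U=U_{s,b}(y_j)$ and $U'=U'_{s,b}(y_j)$. Then $U-U'=\sqrt{s/M}\,\xi_1\psi$, which has modulus at most $1$. Since $\kappa$ is nondecreasing and $1$-Lipschitz,
$$0\le\xi_1\psi\,\big(\kappa(U)-\kappa(U')\big)\le\sqrt{s/M}\,\psi^2,$$
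with equality on the right if $|U'|\le2$.

Given $y_j$, the variable $U'$ is independent of $z_1$ and has second moment at most $1$. So $|U'|\le2$ with probability at least $3/4$. Summing and using (3.2) gives
$$0\le Y\le\Delta,\qquad \mathbb EY\ge8c_0\Delta$$
for a constant $c_0>0$. With $\delta=c_0\Delta$, it follows that
$$\mathbb P(Y>4\delta)\ge4c_0. \tag{5.4}$$

*The background.* Let $x$ be a further independent uniform point, and let $\bar f=\int g_y(\langle y,\cdot\rangle)\,d\mu(y)$. Lemma 1 gives $\|\bar f\|_2\lesssim\lambda^{-\alpha-(d-2)/2}$ for every choice of the $z_i$ and $\xi_i$. Given these and $x$, the value $f(x)$ is an average of $m$ independent variables of size $O(\lambda^{-\alpha})$ with mean $\bar f(x)$.

Apply Chebyshev's inequality to $\bar f(x)$ and Hoeffding's inequality to $f(x)-\bar f(x)$. Since $\lambda^{2\alpha}\Delta^2\ge\lambda/M$, (3.5) gives
$$\mathbb P(|f(x)|>\delta)\le CM\lambda^{-D}+2e^{-cm\lambda/M}\le Ce^{-cp}=:\eta. \tag{5.5}$$
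The same bound holds for $f'(z_1)$, because $z_1$ is independent of $f'$.

Take $p_0$ so large that $\eta\le c_0$. By (5.4) and symmetry, $\mathbb P(|f(z_i)|>3\delta)\ge3c_0$ for each $i$. Hence, with probability at least $2c_0$, this inequality holds for at least $c_0M$ indices $i$. By (5.5) and Markov's inequality, $\mu\{|f|>\delta\}\le\eta/c_0$ except with probability $c_0$. So with probability at least $c_0$,
$$\#\{i:|f(z_i)|>3\delta\}\ge c_0M\qquad\text{and}\qquad\mu\{|f|>\delta\}\le\eta/c_0. \tag{5.6}$$

*Counting.* Let $h_1,\dots,h_K$ be a $\delta$-cover of $C_0\mathcal R_m$, and let $A_k=\{|h_k|>2\delta\}$. These sets are not random. If (5.6) holds and $\|f-h_k\|_\infty\le\delta$, then $\mu(A_k)\le\eta/c_0$ and $A_k$ contains at least $c_0M$ of the points $z_i$.

A fixed set of measure at most $\eta/c_0$ contains that many points with probability at most $2^M(\eta/c_0)^{c_0M}$. Therefore
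$$c_0\le K\,2^M(\eta/c_0)^{c_0M}.$$
For large $p_0$ this gives $\log K\gtrsim Mp$. Rescaling by $C_0$ proves the lemma. ∎

### 5.3 General error bounds

**Proposition 1.** *Let $n\ge3$ and $\rho=\rho(m,n)$.*

*(a) For each $f\in\mathcal R_m$, the function $f-f_{\rm aff}$ lies within $C\rho$ of a combination of at most $Cn$ of its hats. If $m\le n^{1-1/D}$, the set of indices $(j,l,i)$ used can be chosen from a family of at most $2^{Cn}$ sets that does not depend on $f$.*

*(b) The class $\mathcal R_m$ has a $C\rho$-cover with at most $2^{Cn}$ elements.*

**Proof.** We may assume that $n$ is large, since otherwise $\rho\gtrsim1$. The affine parts have a $1/n$-cover with at most $n^C$ elements. Discarding the levels $l>T$ in (3.3) causes an error $O(2^{-T\alpha})$. Errors of size $O(1/n)$ are harmless by (2.1).

*Case 1: $m\le\log n$.* For (a), keep all levels with $2^l\le n/m$.

For (b), we use the theorem of Kolmogorov and Tikhomirov [13]:
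$$\{g:\ g(0)=0,\ |g|_\alpha\le1\}\ \text{ has entropy numbers }\ e_k\asymp k^{-\alpha}\ \text{ in } C[-1,1]. \tag{5.7}$$
Replace each $g_j/a_j$ by an element of a $\rho$-cover of this set. Round each $a_j$ down to a multiple of $n^{-2}$, and move each $y_j$ to a $1/n$-net. The error is $O(\rho)$. The logarithm of the number of choices is $O(m(n/m+\log n))=O(n)$.

*Case 2: $m>\log n$ and $\alpha\le\frac12$.* We shall choose $T$ with $2^T\le n$, and sample sizes $k_0,\dots,k_T$. Sample the levels independently and put
$$X=\sum_{l\le T}2^{-l\alpha}\big(F_l-F_l^{(k_l)}\big),\qquad V=\sum_{l\le T}\frac{4^{-l\alpha}}{k_l}.$$
Hoeffding's inequality gives $\mathbb P(|X(x)|>t\sqrt V)\le2e^{-t^2/2}$, and $X$ is $4n$-Lipschitz. A union bound over an $n^{-2}$-net yields a realization with $\|X\|_\infty\lesssim\sqrt{V\log n}+1/n$.

Level $l$ uses at most $\Gamma(l,k_l)$ hats. The index set is determined by the directions used at each level. If $m\le n^{1-1/D}$, this leaves at most $2^{m(T+1)}\le2^{Cn}$ possibilities. By Lemma 3, both (a) and (b) follow once
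$$2^{-T\alpha}+\sqrt{V\log n}\lesssim\rho,\qquad\sum_{l\le T}\Gamma(l,k_l)\lesssim n. \tag{5.8}$$

Suppose $\alpha<\frac12$, and put $\gamma=\alpha+\frac12\in(2\alpha,1)$. Take $T$ maximal with $2^T\le n/\log n$, and $k_l=\lceil2^{\gamma(T-l)}\log n\rceil$. Geometric summation gives
$$V\lesssim\frac{4^{-T\alpha}}{\log n},\qquad\sum_lk_l2^l\lesssim n,\qquad\sum_lk_l\log n\lesssim n^\gamma\log^2n\lesssim n.$$
This proves (5.8).

Suppose $\alpha=\frac12$, and put $L=1+\log(\bar m/\log n)$. Note that $\bar m=m$ if $m\le\sqrt n$, and $L\asymp\log n$ if $m>\sqrt n$. Take $T$ maximal with $2^T\le n/(L\log n)$, and set
$$b_l=\frac{n2^{-l}}L\in[\log n,\,n],\qquad k_l=\big\lceil b_l\max\{1,b_l/m\}\big\rceil .$$
There are $O(L)$ levels with $b_l\le m$. Hence
$$V\le\frac Ln\sum_l\min\{1,m/b_l\}\lesssim\frac{L^2}n,$$
which gives the first part of (5.8).

For the second part, consider the first term of $\Gamma(l,k_l)$. It is at most $2n/L$ when $b_l\le m$. When $b_l>m$ it is at most
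$$\frac nL\cdot\frac m{b_l}\log\frac{2e\,b_l^2}{m^2}.$$
These bounds sum to $O(n)$. The second terms sum to $O(\sqrt n\log^2n)$ if $m\le\sqrt n$. If $m>\sqrt n$, they sum to at most $2\log n\sum_lb_l\lesssim n$. This proves (5.8).

*Case 3: $m>\log n$ and $\alpha>\frac12$.* Put $N=n/\bar m$ and $B=Nn^{-1/D}\ge1$. Then
$$\rho=N^{1/2-\alpha}n^{-1/2}\omega(B).$$
Take $T$ maximal with $2^T\le n^2$, and let $\gamma=(2\alpha-1)/4\le\frac14$. For $l\le T$ set
$$r_l=2^l/N,\qquad n_l=n\min\{r_l,1/r_l\}^{\gamma}.$$
Then $n_l\ge1$ and $\sum_ln_l\lesssim n$. Call level $l$ *kept* if $r_l<1$ and $m=\bar m$. Otherwise call it *thinned*.

If $r_l\ge1$, then
$$2^{-l\alpha}E_l(n_l)=N^{1/2-\alpha}n^{-1/2}\,r_l^{-3\gamma/2}\,\omega\big(Br_l^{1+\gamma/D}\big)\le\rho\,r_l^{-3\gamma/2}\sqrt{1+2\log r_l}.$$
If a thinned level has $r_l<1$, then $B=1$ and
$$2^{-l\alpha}E_l(n_l)=\rho\,r_l^{3/2-\alpha-\gamma/2-\gamma/D}\le\rho\,r_l^{1/4}.$$
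Therefore
$$\sum_{l\text{ thinned}}2^{-l\alpha}E_l(n_l)\lesssim\rho. \tag{5.9}$$

For (a), retain all hats of the kept levels. If there are such levels, they have at most $2mN=2n$ hats in total. Apply Lemma 4 with $n_l$ to each thinned level, and use (5.9).

When $m=\bar m$, a thinned level selects at most $n_l$ of its $m2^l=nr_l$ hats. The logarithm of the number of index sets is then at most
$$\sum_{r_l\ge1}n\,r_l^{-\gamma}\log\big(e\,r_l^{1+\gamma}\big)\lesssim n .$$

For (b), Lemmas 2 and 3 show that for every $k\in\mathbb N$ the set $\mathcal F_l$ has a cover with
$$\text{radius}\ \ Ck^{-1/2}\omega(2^ln_l^{-1/D})+1/n\qquad\text{and at most}\ \ e^{C(\Gamma(l,k)+n_l)}\ \text{ elements}. \tag{5.10}$$
Indeed, some realization of $F-F^{(k)}$ is that close to $k^{-1/2}\mathcal C(2^l,n_l)$.

At a thinned level with $n_l<2^l$ we have $E_l(n_l)\ge1$, and we use the cover $\{0\}$. At the other thinned levels take $k_l=\lfloor n_l2^{-l}\rfloor$. The radius in (5.10) is then $O(E_l(n_l)+1/n)$, so (5.9) controls the error. Since $n_l\le nr_l^\gamma$ and $N\ge n^{1/D}$, these levels satisfy
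$$\sum_l\Gamma(l,k_l)\le\sum_l\big(n_l+n_l2^{-l}\log n\big)\lesssim n+nN^{-\gamma}\log n\lesssim n .$$

At a kept level take $k_l=\lceil mr_l^{-3}\rceil$. Since $2^ln_l^{-1/D}\le B$, we have
$$2^{-l\alpha}k_l^{-1/2}\omega(2^ln_l^{-1/D})\le\rho\,r_l^{3/2-\alpha},\qquad\Gamma(l,k_l)\le nr_l\log(2e\,r_l^{-3})+m\log n .$$
Over the kept levels these sum to $O(\rho)$ and to $O(n+n^{1-1/D}\log^2n)=O(n)$. Adding the covers of all levels proves (b). ∎

### 5.4 Proving the main results

**Proof of Theorem 1.** Apply Proposition 1(a). Each hat takes three neurons, because
$$\Lambda_{l,i}(t)=2^l\big(\sigma(t-t_{l,i}+2^{-l})-2\sigma(t-t_{l,i})+\sigma(t-t_{l,i}-2^{-l})\big).$$
The functions $\sigma(t+1)$ and $\sigma(t+2)$ span the affine functions on $[-1,1]$. Hence $f_{\rm aff}$ takes at most $2d$ neurons, on at most $d$ of the directions $y_j$. In total we use $O(n)$ neurons $\sigma(\langle y_j,x\rangle-t)$ on $q\le\min\{m,Cn\}$ directions.

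We now use the following fact from [8, proof of Lemma 3]. For any $q$ unit vectors $y_j$ and any $J\ge\lceil(qd-1)/(S-1)\rceil$, there are a CNN (1.3) and a number $B^{(J)}$ such that
$$u_j(x)=\langle y_j,x\rangle+B^{(J)}\qquad(x\in\mathbb S^{d-1},\ 1\le j\le q).$$
Taking the least such $J$ and $\beta_j=B^{(J)}$ gives a network (1.4) with $(3S+2)J+O(n)=O(n)$ parameters.

If $m\le n^{1-1/D}$, take $q=m$. The wiring is determined by the index set of Proposition 1(a) and by the directions used for $f_{\rm aff}$. This leaves at most $2^{Cn}$ wirings. ∎

**Proof of Theorem 2.** The upper bound follows from Proposition 1(b) and (2.1).

For the lower bound, (5.7) gives $e_n(\mathcal R_m)\ge e_n(\mathcal R_1)\gtrsim n^{-\alpha}$. This settles bounded $n$ and bounded $m$. So assume that $n$ is large and $m\ge p_0$. We may also assume that $m$ is finite, since $\rho(\infty,n)=\rho(n,n)$. We apply Lemma 5 with $c_1Mp\ge n$, so that $e_n(\mathcal R_m)$ is at least the radius in that lemma.

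Suppose first that $m\le\log n$ or $\alpha\le\frac12$. Put $p=\min\{m,\frac14\log n\}$. If $\alpha=\frac12$ and $m>\log n$, let $L$ be maximal with $2^{L-1}\le\min\{m/p,\,n^{1/4}\}$. Then $L\gtrsim1+\log(\bar m/\log n)$. In the other cases let $L=1$. Take
$$\lambda=\Big\lceil\frac n{c_1p\,2^{L-1}}\Big\rceil,\qquad M=2^{L-1}\lambda\asymp\frac np .$$
Then $\lambda\ge\lambda_0$, $Mp\le m\lambda$, and
$$\lambda^D/M\ge\lambda2^{1-L}\ge\sqrt n/p\ge n^{1/4}\ge e^p.$$
So (3.5) holds. The radius in Lemma 5 has order $L(p/n)^\alpha\gtrsim\rho(m,n)$.

Suppose now that $m>\log n$ and $\alpha>\frac12$. Let $B=n^{1-1/D}/\bar m$ and $p=\min\{\bar m,\,p_0+\log B\}$. Since $\bar m\ge\log n\ge\log B$, we have $p\ge p_0$ and $p\asymp1+\log B$. With $A=\max\{e^{p_0},1/c_1\}$, take
$$L=1,\qquad M=\lceil An/p\rceil,\qquad\lambda=\lceil Mp/\bar m\rceil.$$
Then $\lambda_0\le n^{1/D}\le\lambda\le M$, $Mp\le m\lambda$, and
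$$\frac{\lambda^D}M\ge\frac{(Mp)^{D-1}}{\bar m^{D}}\ge A^{D-1}B^D\ge AB\ge e^p.$$
So (3.5) holds again. The radius has order $(n/\bar m)^{1/2-\alpha}(p/n)^{1/2}\asymp\rho(m,n)$. ∎

**Proof of Theorem 3.** Let $a=1$ for $\mathfrak H^{\rm lin}_J$ and $a=2$ for $\mathfrak H_J$. Put $\nu=n+J^a\log(n+J)$ and $n'=\lceil K\nu\rceil$, where $K\ge1$ is chosen at the end. The constants below do not depend on $K$.

*A packing of small diameter.* Let $\epsilon=e_{2n'}(\mathcal R_m)/10$. By Theorem 2 and (2.1), $\epsilon\asymp\rho(m,n')\ge1/n'$. The class $\mathcal R_m$ contains more than $2^{2n'}$ functions at mutual distances greater than $9\epsilon$. It is also covered by $2^{n'}$ balls of radius $C\epsilon$. One of these balls therefore contains a set $\mathcal E$ of $2^{n'}$ of those functions.

Let $\Omega$ be an $\epsilon^{1/\alpha}$-net of the sphere with $|\Omega|\le(n')^C$. Members of $\mathcal R_m$ are bounded by $1$ and have Lipschitz-$\alpha$ constant at most $1$. So the restrictions of the members of $\mathcal E$ to $\Omega$ are more than $7\epsilon$ apart.

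Suppose that each $f\in\mathcal E$ is within $\epsilon$ of some network in the hypothesis space. We derive a contradiction.

*Reduction to few subspaces.* We use Warren's bound in the following form [11, 22]: $k$ real polynomials of degree at most $r$ in $Q$ variables take at most $(8ekr)^Q$ sign patterns in $\{-,0,+\}^k$.

Fix a wiring. Collect the parameters of the features and the shifts in a vector $\vartheta\in\mathbb R^Q$, where $Q\lesssim J$. Partition $\mathbb R^Q$ one layer at a time, according to the signs of the arguments of $\sigma$ at all points of $\Omega$. Once the earlier signs are fixed, the arguments in the next layer are at most $(n')^C$ polynomials in $\vartheta$ of degree at most $J+1$. Each layer thus multiplies the number of cells by at most $(n')^{CJ}$. There is one layer if $a=1$, and there are $J+1$ layers if $a=2$.

On each cell, the values on $\Omega$ of the neurons in (1.4) form a matrix with polynomial entries and at most $n$ columns. Split the cell into at most $2^n$ parts by choosing a maximal independent set of columns, and call this submatrix $A(\vartheta)$. The orthogonal projection onto the column space is
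$$\Pi_\vartheta=A(A^TA)^{-1}A^T,$$
or $0$ if there are no columns. Its entries lie in $[-1,1]$. They are ratios of polynomials of degree at most $2n(J+1)$ with positive denominator.

Split once more by comparing every entry with every multiple of $\epsilon/(2|\Omega|)$ in $[-1,1]$. By Warren's bound this costs a further factor $(n')^{CJ}$. For $\vartheta$ and $\vartheta'$ in the same final cell,
$$\|\Pi_\vartheta v-\Pi_{\vartheta'}v\|_\infty\le\epsilon\qquad\text{whenever }\|v\|_\infty\le2 .$$

Choose one parameter vector from each final cell of each wiring. This gives
$$R\le4^n(n')^{CJ^a}$$
subspaces of $\mathbb R^\Omega$, each of dimension at most $n$. Every $f\in\mathcal E$ is within $2\epsilon$ of one of them on $\Omega$.

*Counting.* The approximants that lie in one subspace are more than $3\epsilon$ apart and form a set of diameter at most $C\epsilon$. By comparison of volumes there are at most $C^n$ of them. Hence $2^{n'}\le RC^n$, and so
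$$K\nu\lesssim n+J^a\log n'\lesssim\nu\,(1+\log K).$$
This is false for a large constant $K$. For that $K$, the distance in the theorem is at least $\epsilon$, and $\epsilon\gtrsim\rho(m,\nu)$ by (2.1). ∎

## 6 Conclusion and Discussion

We have found the exact order of the uniform entropy numbers of additive ridge functions on the sphere, jointly in the number of summands and the number of bits. Deep CNNs with downsampling and one fully connected layer attain this order. Treating the summands separately is optimal up to about $\log n$ directions. With more directions, the errors of different summands can be made to cancel, and the peaked functions of Lemma 5 mark the limit of this cancellation.

The entropy estimate has no gap, but Theorem 3 matches Theorem 1 only in the ranges given in Remark 3. For unrestricted shallow networks, our bounds on the width differ by a factor $\log n$. We make no optimality claim for the number of real parameters at large depth, where networks can store many bits in one weight [23]. It would also be interesting to find the corresponding orders for smoother profiles and for the ball.
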